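# On Exact Larger-Than-Memory Subset Selection With Weakly Interacting Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Training sets are often chosen by maximizing per-point utility minus pairwise redundancy under a cardinality constraint. This problem is NP-hard, and at large scale no machine can store its solution. Böther et al. approach it by bounding, which fixes points that are certainly inside or outside the optimum. We determine when bounding can be extended to solve the problem exactly.

Suppose that the utilities are independent with densities at most $\phi$, and that each point has total interaction at most $D$. For $\phi D<1$ and any interaction graph of bounded degree, we find an optimal subset of exactly $k$ points, with high probability, in $O(\log\log n)$ rounds on machines with $n^\gamma$ memory, for any fixed $\gamma>0$. Interactions of higher order are allowed. For Gaussian noise and a proportional budget, near-linear total memory suffices. With unbounded degrees, we obtain additive error $O(\log n)$ in polynomial time.

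The threshold is sharp: for $\phi D>1$, some additive error linear in $n$ is NP-hard to achieve. The form of the constraint also matters: under a partition matroid, the same hardness holds for every $\phi D>0$.

## 1 Introduction

Böther et al. (2025) select billions of training points by maximizing

$$\alpha\sum_{v\in S}u(v)-\beta\sum_{\{a,b\}\in E,\ a,b\in S}s(a,b)\qquad\text{subject to }|S|=k,$$

where $u$ is a utility and $s\ge0$ is a similarity on a nearest neighbor graph. Their method never stores $S$ on one machine. It first includes or excludes points by bounding their marginal values, and then runs a partitioned greedy algorithm on the rest. In their experiments, exact bounding decides a minority of the points for $\alpha=0.9$ and none for smaller $\alpha$. The second stage has no guarantee.

We ask whether such a pipeline can return the optimum, and how strongly the utilities must dominate for this to happen. Worst-case hardness rules out an unconditional answer. Since utilities are noisy outputs of a trained model, we use smoothed analysis: the graph and the similarities are arbitrary, and the utilities are independent with densities at most $\phi$. The answer depends on

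$$\kappa=\phi\cdot\frac{\beta}{\alpha}\max_a\sum_b s(a,b).$$

For Gaussian noise of standard deviation $\sigma$, we have $\phi=1/(\sigma\sqrt{2\pi})$.

We strengthen bounding by optimizing over a ball of constant radius around each point. For $\kappa<1$, the undecided points then form components of logarithmic size, so they can be distributed without cutting an edge. The cardinality constraint still couples all components, and replacing it by a price leaves a duality gap. We show that the constrained optimum overturns only logarithmically many bounding decisions, and we recover those as well.

We make the following contributions.

- For every $\kappa<1$ and bounded degree, we compute an **optimal $k$-subset** in $O(\log\log n)$ rounds with strongly sublinear memory per machine (Theorem 4.5). The objective need not be pairwise, monotone or submodular.
- For every $\kappa<1$ and arbitrary degrees, including fully connected graphs, we obtain additive error $O(\log n)$ in polynomial time (Theorem 3.3).
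- We show that both the threshold and the form of the constraint are essential. Linear additive error is hard for every $\kappa>1$ (Theorem 6.1). Any fixed number of class budgets is tractable for $\kappa<1$, but a general partition matroid is hard for every $\kappa>0$ (Theorems 6.2 and 6.3).

## 2 Prior Work

**Submodular subset selection.** Greedy achieves $1-1/e$ for monotone submodular functions (Nemhauser et al., 1978). Monotone pairwise submodular functions correspond to maximum $k$-vertex cover. There, a ratio of about $0.929$ is achievable (Raghavendra & Tan, 2012; Manurangsi, 2019), and improving it is Unique-Games-hard (Austrin & Stanković, 2019). The standard distributed algorithms collect a solution on one machine (Mirzasoleiman et al., 2016; Barbosa et al., 2015).

**Bounding.** Rules that certify part of an optimum include roof duality (Hammer et al., 1984) and dead-end elimination (Desmet et al., 1992). Lang et al. (2019) give recovery guarantees for blocks that satisfy a stability assumption.

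**Random utilities.** Our input model follows Beier & Vöcking (2006), who treat linear objectives. The closest work is by Gamarnik et al. (2014). They give an additive approximation scheme for unconstrained pairwise objectives on graphs of degree $\Delta$. With unary terms uniform on $[-I_1,I_1]$ and edge terms uniform on $[-I_2,I_2]$, they require $\frac52(\Delta-1)^2I_2/I_1<1$. In that model our condition holds whenever $2\Delta I_2/I_1<1$. We use their observation that the threshold at which a point enters the optimum is independent of its own utility. Helmuth et al. (2021) approximate the partition function of the Ising model under sufficiently strong random fields.

**Other ideas we use.** We bound component sizes through well-separated subsets, following Beck (1991). The forests in Appendix A resemble the live-edge model of Kempe et al. (2003). Reopening random points is the random separation method of Cai et al. (2006). Our allocation step uses a proximity argument in the style of Eisenbrand & Weismantel (2020). Theorem 6.1 encodes cuts by two-phase bipartite gadgets, as Sly (2010) does for counting.

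**Limitations of prior methods.** The results on random utilities and fields above need $\kappa=O(1/\Delta)$. They are approximate, and they do not handle a cardinality constraint on an interacting objective. The distributed methods handle the constraint but do not find the optimum.

## 3 Centralized Subset Selection

Let $|V|=n$ and $0<k<n$. We consider objectives

$$f(S)=\sum_{v\in S}u(v)+g(S),\qquad \mathrm{OPT}_k=\max_{|S|=k}f(S),$$

where $g$ is a fixed set function. Write $\partial_vg(S)=g(S+v)-g(S-v)$.

**Definition 3.1 (Interactions).** An *interaction matrix* for $g$ is a symmetric matrix $W$ with zero diagonal such that $|\partial_a\partial_bg(S)|\le W_{ab}$ for all $a\ne b$ and all $S$. Its nonzero entries form the *interaction graph* $G$.

The pairwise objective of Section 1, divided by $\alpha$, has $W_{ab}=\frac\beta\alpha s(a,b)$. In general, the marginal value of a point depends only on which of its neighbors in $G$ are selected.

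**Definition 3.2 (Strength).** An instance has *strength at most $\kappa$* if its utilities are independent, have densities at most $\phi$, and $\phi\sum_bW_{ab}\le\kappa$ for every $a$.

For the algorithms we scale to $\phi=1$ and move the linear part of $g$ into $u$, so that $g(\emptyset)=g(\{v\})=0$. We assume $\mathbb E|u(v)|\le n^{O(1)}$. "With high probability" means with probability $1-O(1/n)$. By Markov's inequality, with high probability all $|u(v)|$ are at most some $M=n^{O(1)}$. Our algorithms use utilities only by forming and comparing linear combinations, and we count these operations at unit cost.

For a *price* $\lambda$, let $F_\lambda(S)=f(S)-\lambda|S|$. Then

$$|\partial_vF_\lambda(S)-(u(v)-\lambda)|\le\kappa. \tag{1}$$

**Theorem 3.3.** *Fix $\kappa<1$. Given $u$, $W$ and a value oracle for $g$, an algorithm running in time $n^{O(1/(1-\kappa)^2)}$ outputs, with high probability:*

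- *a $k$-set of value at least $\mathrm{OPT}_k-O(\log n)$;*
- *a set that is exactly optimal for its own size, which lies between $k-O(\log n)$ and $k$.*

No degree bound is needed. The algorithm inserts points one at a time, and each insertion changes the maximizer of $F_\lambda$ in $O(\log n)$ places. Exhaustive search for this change would take quasipolynomial time. We instead assemble it from a polynomial list of pieces, whose length we bound using spanning trees. The proof is in Appendix D.

## 4 Distributed Subset Selection

In this section $G$ has maximum degree at most a constant $\Delta$. Each point comes with its utility, its neighbors and its table of marginal values. Machines have $O(n^\gamma)$ words of memory, and they send and receive at most that much per round.

### 4.1 Neighborhood Bounding

Fix a radius $r$, a slack $\delta\in(0,1)$ and a price $\lambda$. Write $h(S)=\sum_{v\in S}h_v$ for a vector $h$.

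**Definition 4.1 (Decisions).** Let $B$ be the ball of radius $r$ around $z$. A *scenario* consists of a set $O\subseteq V\setminus B$ and a vector $h\in\{-\delta,\delta\}^B$. Its *solutions* are the sets $S\subseteq B$ that maximize $F_\lambda(S\cup O)+h(S)$. The point $z$ is *included* if it lies in every solution of every scenario, and *excluded* if it lies in none. The remaining points form the *undecided set* $Z_\lambda$.

Only the neighbors of $B$ matter in $O$, so this test has constant size. With radius and slack zero, it compares the price with the minimum and maximum utilities of Böther et al. Positive slack makes every violated decision costly.

**Lemma 4.2.** *Let $|\mu-\lambda|\le\delta/2$. If $S$ violates $j$ decisions made at price $\lambda$, then $F_\mu(S)\le\max F_\mu-j\delta/2$.*

*Proof.* Obtain $F'$ from $F_\mu$ by adding a reward of $\delta/2$ for violating each of these $j$ decisions. Up to a constant, $F'=F_\lambda+h$ with $h\in[-\delta,\delta]^V$.

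A maximizer $S'$ of $F'$ remains a maximizer if we raise $h$ to $\delta$ on $S'$ and lower it to $-\delta$ elsewhere. Its restriction to each ball is therefore a solution of a scenario, so $S'$ violates no decision. Hence

$$F_\mu(S)+j\delta/2=F'(S)\le F'(S')=F_\mu(S').\qquad\square$$

### 4.2 Theoretical Analysis of Bounding

**Theorem 4.3.** *For every $\kappa<1$ and $\Delta$ there are constants $r,\delta,c>0$ with the following property. Fix $\lambda$, and let $R$ contain each point independently with probability $\delta$. For every $v$ and $m\ge1$,*

$$\Pr\bigl[v\text{ lies in a component of }G[Z_\lambda\cup R]\text{ with at least }m\text{ points}\bigr]\le e^{-cm}.$$

The proof is in Appendices A and B. By a union bound, there is $L=O(\log n)$ such that, with high probability, all components of $G[Z_\lambda]$ have at most $L$ points, simultaneously for all $\lambda\in\delta\mathbb Z\cap[-M-2,M+2]$.

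Let $\lambda^*$ be the largest price at which some maximizer of $F_{\lambda^*}$ has at least $k$ points. Taking a limit from above shows that another maximizer at $\lambda^*$ has fewer than $k$ points. By (1), $\lambda^*$ is within $\kappa$ of the $k$-th largest utility $u_{(k)}$.

**Lemma 4.4.** *Suppose that $|\lambda-\lambda^*|\le\delta/2$ and that the components of $G[Z_\lambda]$ have at most $L$ points. Then:*

1. *Some maximizer $S^0$ of $F_{\lambda^*}$ has $k-L\le|S^0|<k$.*
2. *Some $k$-set respects all decisions and has value at least $\mathrm{OPT}_k-2L$.*
3. *Every optimal $k$-set violates at most $4L/\delta$ decisions.*

*Proof.* By Lemma 4.2, all maximizers of $F_{\lambda^*}$ respect the decisions. Once the decided points are fixed, the objective separates over the components of $G[Z_\lambda]$. We can thus pass from a maximizer with fewer than $k$ points to one with at least $k$, one component at a time, through maximizers. Let $S^0$ be the set just before the size first reaches or exceeds $k$. This proves (1).

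Complete $S^0$ to size $k$ with points of the next maximizer. These points are undecided. Each lies in a maximizer, so by (1) its utility is at least $\lambda^*-\kappa$, and adding it lowers $F_{\lambda^*}$ by at most $2$. The resulting $k$-set is within $2L$ of $\max F_{\lambda^*}$, which proves (2). An optimal $k$-set is at least as good, so Lemma 4.2 gives (3). $\square$

### 4.3 Distributed Exact Algorithm

Set $N=\lceil\delta^{-4L/\delta}\ln n\rceil$, which is polynomial in $n$.

**Algorithm 1: exact selection of $k$ points**

1. Draw independent sets $R_1,\dots,R_N$, each containing every point independently with probability $\delta$.
2. For every $i\le N$ and every $\lambda\in\delta\mathbb Z$ with $|\lambda-u_{(k)}|\le2$, in parallel:
   - Compute the decisions at price $\lambda$. Fix all points outside $Z_\lambda\cup R_i$ accordingly.
   - Gather the components of $G[Z_\lambda\cup R_i]$.
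   - For each component $K$ and each $j$, compute the best contribution $f_K(j)$ of $j$ points of $K$.
   - Divide the remaining budget optimally among the components, if this is feasible.
3. Return the best $k$-set found.

**Theorem 4.5.** *Fix $\kappa<1$, $\Delta$ and $\gamma\in(0,1)$. The following hold with high probability, using $O(\log\log n)$ rounds, $O(n^\gamma)$ memory per machine and polynomial work.*

*(a) Algorithm 1 returns an optimal $k$-set, using polynomial total memory.*

*(b) With $N=1$ and $R_1=\emptyset$, it uses total memory $n\,\mathrm{polylog}\,n$ and returns a $k$-set of value at least $\mathrm{OPT}_k-O(\log n)$.*

*(c) Suppose that $k/n$ is bounded away from $0$ and $1$. Suppose also that $u(v)=\bar u(v)+\xi_v$, where $\bar u$ is bounded by a constant and the $\xi_v$ have a fixed, positive, continuous density, such as a Gaussian. Then the output in (b) is optimal.*

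We give the implementation next and complete the proof in Appendix C.

## 5 Implementing Bounding and Allocation

Sorting, prefix sums and broadcasting take $O(1)$ rounds in this model (Goodrich et al., 2011). So does bounding, since it inspects balls of constant radius.

**Components.** A union bound in Theorem 4.3 over all prices and all $N$ runs bounds every component by some $L'=O(\log n)$, with high probability. Each free point repeatedly doubles the radius of the part of its component that it knows. This takes $O(\log\log n)$ rounds and polylogarithmic memory per point. We abort a run if it finds a component larger than $L'$. Enumeration computes each table $f_K$ in time $2^{O(L')}=n^{O(1)}$ and polylogarithmic space.

**Allocation.** We must maximize $\sum_Kf_K(j_K)$ subject to $\sum_Kj_K=k'$, where $k'$ is the remaining budget. Sort the segments of the upper concave envelopes of all tables by decreasing slope. Take the longest prefix of total length at most $k'$. This gives counts $j_K^0$ that maximize $f_K(j)-\mu j$ for a common $\mu$, and

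$$0\le k'-\sum_Kj_K^0<L'.$$

Consider an optimal allocation that differs from $j^0$ in as few components as possible. No nonempty collection of its nonzero differences $j_K-j_K^0$ sums to zero, because resetting those components would keep the budget and not decrease the value.

Order these differences by taking a positive one when the running sum is at most zero and a negative one otherwise, until one sign is exhausted. All running sums lie in $(-L',L']$, and they are distinct. There are therefore fewer than $2L'$ nonzero differences, and any collection of them sums to at most $2L'^2$ in absolute value.

We can now combine the tables by $(\max,+)$ convolution, keeping only total deviations from $j^0$ in $[-2L'^2,2L'^2]$. An aggregation tree of fan-in $n^{\gamma/2}$ does this, and traces the solution back, in $O(1)$ rounds.

**Scoring.** To compare runs, we evaluate each output by summing marginal values in a fixed order of the points. Each marginal depends only on a neighborhood, so this also takes $O(1)$ rounds.

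## 6 Limits of Exact Selection

Both lower bounds use pairwise submodular objectives. They assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and apply to polynomial-time algorithms that read digits of the utilities on demand and succeed with probability at least $2/3$. The proofs are in Appendices E and F.

### 6.1 Stronger Interactions

**Theorem 6.1.** *Let $\xi$ be an efficiently samplable random variable with finite mean and density $p$. Suppose that $p$ is continuous and $Dp>1$ on some interval. There are $\Delta$ and $c>0$ such that no polynomial-time algorithm finds a $k$-set of value $\mathrm{OPT}_k-cn$ or more on all instances with degree at most $\Delta$, row sums of $W$ at most $D$, and independent utilities distributed as $\xi$.*

Thus $\kappa=1$ is the threshold for Gaussian noise and for uniform noise. In the uniform case, adding a constant to all utilities also makes the hard instances monotone.

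### 6.2 Class Budgets

Balanced selection partitions $V$ into classes and gives each class its own budget.

**Theorem 6.2.** *For fixed $\kappa<1$, fixed $\Delta$ and any fixed number of classes, an optimal set under exact or upper class budgets can be found in polynomial time with high probability.*

**Theorem 6.3.** *For every $\kappa>0$ there are $\Delta$ and $c>0$ such that no polynomial-time algorithm achieves additive error $cn$ under upper class budgets on all instances of strength at most $\kappa$ and degree at most $\Delta$. This holds for classes of bounded size and utilities that are uniform on intervals of length one.*

In the hard instances, each budget selects a rare group of points that is valuable only as a whole. The class then behaves as one binary variable with almost no noise. Weak interactions alone therefore do not make constrained selection easy.

## 7 Discussion

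Under independent noise, bounding extends to an exact larger-than-memory algorithm up to the strength at which the problem becomes hard to approximate. This gives a rigorous counterpart to the dependence on $\alpha$ that Böther et al. observed.

Independence is a modeling assumption, and we report no experiments. The bounding radius and the polynomial exponents depend on $\kappa$ and $\Delta$, and our bounds on them are large. For unbounded degrees, we do not prove exact optimality at exactly $k$ points. The case $\kappa=1$, and general matroids under Gaussian noise, also remain open.

## References

- Alimonti, P. and Kann, V. Some APX-completeness results for cubic graphs. *Theoret. Comput. Sci.*, 2000.
- Austrin, P. and Stanković, A. Global cardinality constraints make approximating some Max-2-CSPs harder. *APPROX*, 2019.
- Barbosa, R., Ene, A., Nguyen, H., and Ward, J. The power of randomization: distributed submodular maximization on massive datasets. *ICML*, 2015.
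- Beck, J. An algorithmic approach to the Lovász local lemma I. *Random Struct. Algorithms*, 1991.
- Beier, R. and Vöcking, B. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 2006.
- Berman, P. and Karpinski, M. On some tighter inapproximability results. *ICALP*, 1999.
- Böther, M., Sebastian, A., Awasthi, P., Klimovic, A., and Ramalingam, S. On distributed larger-than-memory subset selection with pairwise submodular functions. *MLSys*, 2025.
- Cai, L., Chan, S. M., and Chan, S. O. Random separation: a new method for solving fixed-cardinality optimization problems. *IWPEC*, 2006.
- Desmet, J., De Maeyer, M., Hazes, B., and Lasters, I. The dead-end elimination theorem and its use in protein side-chain positioning. *Nature*, 1992.
- Eisenbrand, F. and Weismantel, R. Proximity results and faster algorithms for integer programming using the Steinitz lemma. *ACM Trans. Algorithms*, 2020.
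- Gale, D. A theorem on flows in networks. *Pacific J. Math.*, 1957.
- Gamarnik, D., Goldberg, D. A., and Weber, T. Correlation decay in random decision networks. *Math. Oper. Res.*, 2014.
- Goodrich, M., Sitchinava, N., and Zhang, Q. Sorting, searching, and simulation in the MapReduce framework. *ISAAC*, 2011.
- Hammer, P., Hansen, P., and Simeone, B. Roof duality, complementation and persistency in quadratic 0–1 optimization. *Math. Program.*, 1984.
- Helmuth, T., Lee, H., Perkins, W., Ravichandran, M., and Wu, Q. Approximation algorithms for the random-field Ising model. arXiv:2108.11889, 2021.
- Kempe, D., Kleinberg, J., and Tardos, É. Maximizing the spread of influence through a social network. *KDD*, 2003.
- Lang, H., Sontag, D., and Vijayaraghavan, A. Block stability for MAP inference. *AISTATS*, 2019.
- Manurangsi, P. A note on Max $k$-Vertex Cover. *SOSA*, 2019.
- Mirzasoleiman, B., Karbasi, A., Sarkar, R., and Krause, A. Distributed submodular maximization. *JMLR*, 2016.
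- Nemhauser, G., Wolsey, L., and Fisher, M. An analysis of approximations for maximizing submodular set functions I. *Math. Program.*, 1978.
- Raghavendra, P. and Tan, N. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
- Shephard, G. C. Combinatorial properties of associated zonotopes. *Canad. J. Math.*, 1974.
- Sly, A. Computational transition at the uniqueness threshold. *FOCS*, 2010.

## A Disagreement Between Optima

A *family* $\mathcal G$ on $X\subseteq V$ is a finite set of functions on the subsets of $X$, each with second differences bounded by $W$. Its *spread* at $z$ is the maximum of $|\partial_zg(S)-\partial_zg'(S)|$ over $g,g'\in\mathcal G$ and all $S$.

For $Y\subseteq V$, consider all maximizers of $u(S)+g(S)$, where $g$ ranges over $\mathcal G$ and the utilities in $Y$ are replaced by arbitrary reals. Let $U_Y(\mathcal G)$ be the set of points that lie in some but not all of these maximizers. This set grows with $Y$ and does not depend on the utilities in $Y$. Write $U=U_\emptyset$.

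For $z\in X$ and $t\in[0,1]$, define

$$g^t(S)=(1-t)g(S)+t\,g(S+z),\qquad S\subseteq X-z.$$

These functions form a family $\mathcal G^{z,t}$ on $X-z$, whose spreads are at most those of $\mathcal G$.

**Lemma A.1.** *Let $z\in X\setminus Y$ have spread at most $\ell_z$. Given all other utilities, the event $z\in U_Y(\mathcal G)$ confines $u(z)$ to an interval of length at most*

$$\ell_z+\int_0^1\sum_{y\in X-z}W_{zy}\,\mathbf 1[y\in U_Y(\mathcal G^{z,t})]\,dt.$$

*Proof.* Fix $g\in\mathcal G$ and utilities for $Y$. Let $S^t$ maximize $u(S)+g^t(S)$ over $S\subseteq X-z$. The maximum is convex and piecewise linear in $t$, with derivative $\partial_zg(S^t)$ at all but finitely many $t$. Put

$$\pi=-\int_0^1\partial_zg(S^t)\,dt.$$

Some maximizer on $X$ contains $z$ exactly when $u(z)\ge\pi$, and some maximizer omits $z$ exactly when $u(z)\le\pi$. Hence $z\in U_Y(\mathcal G)$ places $u(z)$ between the infimum and the supremum of $\pi$ over all choices.

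For two choices, the integrands differ by at most $\ell_z+\sum_yW_{zy}$, where $y$ ranges over the points on which their maximizers at $t$ disagree. These points belong to $U_Y(\mathcal G^{z,t})$. $\square$

A *marked tree* is a rooted subtree $\tau$ of $G$ with a set of marked vertices that contains every childless vertex. Let $w(\tau)$ be the product of $W$ over its edges, and let $j(\tau)$ be its number of marks.

**Lemma A.2.** *Let $T\subseteq V$, $1\le r\le\infty$ and $\ell\in\mathbb R_{\ge0}^V$. For each $z\in T$, let $\mathcal G_z$ be a family on a set containing $z$. Suppose that its spread is at most $\ell_y$ at each point $y$ of that set at distance less than $r$ from $z$. Then*

$$\Pr[z\in U(\mathcal G_z)\text{ for all }z\in T]\le\sum_{\mathcal F}\prod_{\tau\in\mathcal F}w(\tau)\bigl(\ell_{\mathrm{root}(\tau)}+\mathbf 1[\tau\text{ has at least }r\text{ edges}]\bigr),$$

*where $\mathcal F$ ranges over collections of disjoint marked trees whose marks are exactly $T$.*

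*Proof.* A *demand* $(z,\mathcal G)$ is met under $Y$ if $z\in U_Y(\mathcal G)$. Start with $Y=\emptyset$ and the demands $(z,\mathcal G_z)$ in a fixed order. We bound the probability that all demands are met by repeatedly processing the first one, $(z,\mathcal G)$.

If $z\in Y$, delete this demand. Otherwise, let $\mathcal E$ be the event that the other demands are met under $Y+z$. This event holds whenever they are met under $Y$, and it does not depend on $u(z)$. Integrating over $u(z)$ with Lemma A.1 gives the bound

$$\ell_z\Pr[\mathcal E]+\sum_yW_{zy}\int_0^1\Pr\bigl[\mathcal E\text{ and }y\in U_{Y+z}(\mathcal G^{z,t})\bigr]\,dt.$$

Thus we add $z$ to $Y$, and we either delete the demand at cost $\ell_z$ or move it to a neighbor $y$ at cost $W_{zy}$. If the demand has already moved $r$ times, we use the bound $\Pr[\mathcal E]$ instead: we add $z$ to $Y$ and delete the demand at cost $1$. The spread assumption is therefore used only at distance less than $r$ from the start.

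In each term of the resulting expansion, every demand traces a path. It cannot revisit its own points, since they have been removed from its domain. It ends either on an earlier path or at a new point, which we make a root. The paths form disjoint marked trees with marks $T$.

This forest and the order of $T$ determine the paths, so each forest arises at most once. The costs do not depend on the variables $t$, and their product is at most the stated summand. $\square$

**Lemma A.3.** *Suppose that $W$ has row sums at most $1-\epsilon$, and let $\theta=e^{\epsilon^2/2}-1$. For every $v$, the sum of $w(\tau)\theta^{j(\tau)}$ over marked trees rooted at $v$ is at most $\epsilon$.*

*Proof.* Use induction on a bound on the depth. The root is marked or unmarked, and each neighbor contributes at most one subtree. The unmarked root with no children is excluded. The sum is therefore at most

$$(1+\theta)\prod_y(1+\epsilon W_{vy})-1\le e^{\epsilon^2/2+\epsilon(1-\epsilon)}-1\le\epsilon,$$

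since $\ln(1+\epsilon)\ge\epsilon-\epsilon^2/2$. $\square$

**Corollary A.4.** *If $\mathcal G$ has spreads at most $\ell$ and $\epsilon=1-\kappa$, then*

$$\mathbb E\,e^{\epsilon^2|U(\mathcal G)|/2}\le e^{\epsilon\|\ell\|_1}.$$

*Proof.* The left side equals $\sum_T\theta^{|T|}\Pr[T\subseteq U(\mathcal G)]$. By Lemma A.2 with $r=\infty$ and Lemma A.3, it is at most $\prod_v(1+\epsilon\ell_v)$. $\square$

## B Theoretical Analysis of Bounding

*Proof of Theorem 4.3.* The scenarios at $z$ form a family $\mathcal G_z$, and $z\in Z_\lambda$ exactly when $z\in U(\mathcal G_z)$. Its spread is at most $2\delta$ at distance less than $r$ from $z$. Define

$$\omega(\tau)=w(\tau)\bigl(3\delta+\mathbf 1[\tau\text{ has at least }r\text{ edges}]\bigr).$$

Apply Lemma A.2, treating each point of $T$ supplied by $R$ as an additional one-vertex tree of weight $\delta$. This gives

$$\Pr[T\subseteq Z_\lambda\cup R]\le\sum_{\mathcal F}\prod_{\tau\in\mathcal F}\omega(\tau). \tag{2}$$

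Here $\mathcal F$ ranges over collections of marked trees, possibly overlapping, whose mark sets partition $T$.

**Choosing constants.** Let $w'$ be the tree weight for $W/\sqrt\kappa$, whose row sums are at most $\sqrt\kappa<1$. Let $\theta\le1$ be the corresponding constant of Lemma A.3. Choose an integer $\rho$ with $\kappa^{\rho/4}\le\theta/(4e^2)$.

Call a set *spaced* if its pairwise distances exceed $2\rho$. Let $\Gamma$ bound the size of a ball of radius $2\rho+1$. Choose $r$ and $\delta$ so that

$$\eta:=3\delta+\kappa^{r/4}\le\frac{\theta^2}{4e^2\Gamma}.$$

**One tree.** We claim that, for every $z$,

$$\sum_\tau\omega(\tau)e^{2j(\tau)}\le1/\Gamma, \tag{3}$$

where $\tau$ ranges over marked trees whose marks are spaced and include $z$.

A tree with $j\ge2$ spaced marks has at least $\rho$ edges in each of the disjoint balls of radius $\rho$ around its marks. So for every $j\ge1$ it has at least $\rho(j-1)$ edges, and

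$$\omega(\tau)\le\eta\,w'(\tau)\,\kappa^{\rho(j-1)/4}.$$

Mark the root and re-root the tree at $z$. The result is a marked tree with $j'\in\{j,j+1\}$ marks. It has at most $2j'\le4^j$ preimages, since it suffices to specify the old root and whether it was marked. Moreover,

$$\kappa^{\rho(j-1)/4}e^{2j}\le e^2(\theta/4)^{j-1}\le\frac{4e^2}{\theta^2}\cdot\frac{\theta^{j'}}{2j'}.$$

Lemma A.3 now bounds the sum in (3) by $4e^2\eta/\theta^2\le1/\Gamma$.

**Many trees.** Call two trees *linked* if they have marks within distance $2\rho+1$. Consider collections of trees that are connected under linking, have disjoint spaced mark sets, and have $z$ as a mark. We claim that the sum of $\prod_\tau\omega(\tau)e^{j(\tau)}$ over these collections is at most $1/\Gamma$.

Use induction on a bound on the number of trees. Removing the tree $\tau$ that marks $z$ leaves smaller connected collections. Each of them marks a different one of the at most $j(\tau)\Gamma$ points within distance $2\rho+1$ of the marks of $\tau$. The sum is thus at most

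$$\sum_\tau\omega(\tau)e^{j(\tau)}(1+1/\Gamma)^{j(\tau)\Gamma}\le1/\Gamma$$

by (3).

**Large components.** Suppose that the component $K$ of $v$ has at least $m$ points. Start with $T=\{v\}$, and repeatedly add a point of $K$ at distance exactly $2\rho+1$ from $T$. Since $K$ is connected, this stops only when all of $K$ is within distance $2\rho$ of $T$. Thus $|T|\ge m/\Gamma$.

The set $T$ is spaced, and every collection in (2) for this $T$ is connected under linking. A union bound over all such $T$, together with the preceding claim, gives probability at most $e^{-m/\Gamma}$. $\square$

## C Correctness of the Distributed Algorithm

*Proof of Theorem 4.5.* Section 5 gives the resource bounds. One of the $O(1)$ prices tried is within $\delta/2$ of $\lambda^*$, and we consider the runs at this price.

**(a)** By Lemma 4.4, a fixed optimal $k$-set violates at most $4L/\delta$ decisions. The sets $R_i$ are independent of the utilities. The probability that no $R_i$ contains all violated points is therefore at most

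$$(1-\delta^{4L/\delta})^N\le1/n.$$

A run whose $R_i$ contains them optimizes over a collection that includes the optimum.

**(b)** This is part 2 of Lemma 4.4.

**(c)** By Chernoff bounds, $|u_{(k)}|\le C-2$ with high probability for some constant $C$. Hence $|\lambda^*|\le C-1$.

Fix $\Omega(n)$ points with disjoint closed neighborhoods. For $\mu\in n^{-1/2}\mathbb Z\cap[-C,C]$, call such a point *cheap* if its utility lies in $[\mu-n^{-1/2},\mu)$ and all its neighbors have utility below $-C-1$. For each $\mu$, these events are independent and have probability $\Omega(n^{-1/2})$. With high probability, every $\mu$ has at least $n^{1/3}$ cheap points.

Take $\mu\le\lambda^*<\mu+n^{-1/2}$. By (1), the neighbors of cheap points are absent from the maximizer $S^0$ of Lemma 4.4. Each cheap point then has marginal value in $[-2n^{-1/2},0)$ under $F_{\lambda^*}$, so it is absent too.

Adding at most $L$ cheap points gives a $k$-set within $2Ln^{-1/2}$ of $\max F_{\lambda^*}$. For large $n$ this is less than $\delta/2$. By Lemma 4.2, an optimal $k$-set violates no decision, so the run with $R_1=\emptyset$ finds it. $\square$

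## D Arbitrary Degrees

*Proof of Theorem 3.3.* Let $\epsilon=1-\kappa$, and let $L$ be a sufficiently large integer of order $\epsilon^{-2}\log n$. We maximize $F=F_\lambda$ for every $\lambda\in\frac1n\mathbb Z\cap[-M-2,M+2]$, inserting the points in a fixed order. All maximizers below are almost surely unique.

Let $X$ be the set of points inserted so far, and let $S$ maximize $F$ over its subsets. Let $v$ be the next point, let $S'$ be the best subset of $X+v$ that contains $v$, and put $A=S\triangle S'$.

The two functions $g(\cdot)-\lambda|\cdot|$ and $g(\cdot+v)-\lambda|\cdot|$ on $X$ have total spread at most $1$. By Corollary A.4, with high probability $|A|\le L$ at all steps and prices. It suffices to compute a polynomial list containing $A$, since the new maximizer is $S$ or $S\triangle A$.

Put $w_{ab}=W_{ab}+1/n$ for $a\ne b$. The row sums of $w$ are at most $2$. Write $w(C,C')$ for the total weight between disjoint sets, and let

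$$\operatorname{cost}(C)=F(S)-F(S\triangle C).$$

For $C\subseteq A-v$, both $\operatorname{cost}(C)$ and $F(S')-F(S'\triangle C)$ are nonnegative. Their sum is a mixed second difference in the directions $C$ and $A\setminus C$. Therefore

$$0\le\operatorname{cost}(C)\le w(C,A\setminus C). \tag{4}$$

**A test for pieces.** A *piece* is a pair $(P,p)$ with $p\in P\subseteq X+v$, $P-p\subseteq X$ and $|P|\le L$. For $b\in\mathbb R_{\ge0}^{P-p}$, give the complete graph on $P$ the weights $w$, and add $b_z$ to the edge $zp$. Let $\mathcal T(P,b)$ be the sum, over its spanning trees, of the product of edge weights. Write $\mathcal T(P)=\mathcal T(P,0)$.

Fix an order on $P-p$ and add the $b_z$ one at a time. Adding $b_z$ multiplies the tree sum by $1+b_z\mathrm{Res}_z$, where $\mathrm{Res}_z$ is the current effective resistance between $z$ and $p$. For nonnegative integers $a_z$ with $\sum_z a_z\le4L$, let $b^a$ be the vector whose successive multipliers are $2^{a_z}$. There are at most $2^{5L}$ such vectors, and $\mathcal T(P,b^a)\le2^{4L}\mathcal T(P)$.

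Every $b$ with $\mathcal T(P,b)\le8^L\mathcal T(P)$ satisfies $b\le b^a$ for one of them. To see this, successively choose the least $a_z$ with $b^a_z\ge b_z$. Increasing weights decreases effective resistances, so each multiplier is at most twice the corresponding multiplier of $b$. Their product is at most $16^L$.

A piece *passes* if, for one of these vectors,

$$\operatorname{cost}(C)\le w(C,P\setminus C)+b^a(C)\qquad\text{for all }C\subseteq P-p. \tag{5}$$

This test takes time $2^{O(L)}\mathrm{poly}(n)$. Start a list with all singleton pieces. Whenever listed pieces $(P,p)$ and $(P',p')$ are disjoint, add $(P\cup P',p)$ if it is a piece and passes. Continue until nothing new can be added.

**The list is short.** Fix $(P,p)$, a vector $b^a$, and one of at most $2^L$ possibilities for $S\cap(P-p)$. Condition on the utilities outside $P-p$. The best set with this intersection does not depend on the remaining utilities. When it equals $S$, we have

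$$\operatorname{cost}(C)=\sum_{z\in C}m_z+\text{a constant depending on }C,$$

where $m_z=\pm u(z)$ with fixed signs.

The inequalities (5) and $\operatorname{cost}(C)\ge0$ confine $m$ to a convex polytope $\mathcal K$. Let $\operatorname{cut}(C)$ be the right side of (5). Then

$$\tfrac12(\mathcal K-\mathcal K)\subseteq\{m:|m(C)|\le\operatorname{cut}(C)/2\text{ for all }C\subseteq P-p\}.$$

By the flow feasibility theorem (Gale, 1957), the set on the right consists of the net outflows at $P-p$ of flows bounded by half the edge weights. It is thus a Minkowski sum of one segment per edge.

The volume of a sum of segments is the sum of the absolute determinants of its bases (Shephard, 1974). Here the bases are spanning trees, so the volume is $\mathcal T(P,b^a)$. The Brunn–Minkowski inequality gives

$$\operatorname{vol}\mathcal K\le\operatorname{vol}\tfrac12(\mathcal K-\mathcal K)\le\mathcal T(P,b^a).$$

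Since $m$ has density at most $1$, the piece passes with probability at most $2^{10L}\mathcal T(P)$.

There are at most $4^j$ plane trees with $j$ vertices, and the row sums of $w$ are at most $2$. Hence $\sum_{P\ni p,\,|P|=j}\mathcal T(P)\le8^j$. The expected number of passing pieces is $n2^{O(L)}$. By Markov's inequality, with high probability all lists have length $n^{O(1/\epsilon^2)}$. We abort otherwise.

**The list contains $(A,v)$.** Draw a spanning tree of $A$ with probability proportional to its $w$-weight. For $p\in P\subseteq A$, put

$$\bar P=(A\setminus P)+p,\qquad b_z=w(z,A\setminus P)\quad(z\in P-p).$$

Call $(P,p)$ a *branch* if both $P$ and $\bar P$ induce connected subtrees. This has probability $\mathcal T(P)\mathcal T(\bar P)/\mathcal T(A)$. Counting the trees in which $\bar P$ is connected gives $\mathcal T(A)\ge\mathcal T(\bar P)\mathcal T(P,b)$. So the probability is at most $\mathcal T(P)/\mathcal T(P,b)$.

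There are at most $L2^L<8^L$ pairs $(P,p)$. By a union bound, some spanning tree satisfies $\mathcal T(P,b)\le8^L\mathcal T(P)$ for all its branches. Root this tree at $v$.

Consider the branches that consist of a vertex $p$ and the full subtrees of some of its children. Each is a piece, and it passes by (4), because

$$w(C,A\setminus C)=w(C,P\setminus C)+b(C).$$

Each such branch with more than one point is the disjoint union of a smaller one at $p$ and the full subtree of a child. By induction, all of them are listed, including $(A,v)$.

**Meeting the budget.** Let $S_\lambda$ maximize $F_\lambda$. By (1), the sizes of these sets run from $n$ to $0$ across the grid. So there are consecutive prices $\lambda'=\lambda-1/n$ with $|S_\lambda|\le k<|S_{\lambda'}|$.

The two objectives have total spread $1$. By Corollary A.4, with high probability the maximizers at all consecutive prices differ in at most $L$ points. Thus $S_\lambda$ has at least $k-L$ points, and it is optimal for its size.

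Complete it to size $k$ using points of $S_{\lambda'}$. By (1), each addition lowers $F_\lambda$ by at most $3$. The result has value at least $\mathrm{OPT}_k-3L$. $\square$

## E Hardness Above the Threshold

We use the following fact here and in Appendix F. For some $c_0>0$, it is NP-hard to estimate either the maximum cut or the independence number of a cubic graph on $\nu$ vertices within $c_0\nu$ (Berman & Karpinski, 1999; Alimonti & Kann, 2000). All estimates below have slack, so fixed real constants can be replaced by rational approximations.

*Proof of Theorem 6.1.* Choose $D_0<D$ such that $p$ is continuous and $D_0p>1$ on an interval. Let $Q(a)$ be the integral over $[0,a]$ of the nonincreasing quantile function of $\xi$. It is continuous and concave. On some open interval $I$, it is twice continuously differentiable with $Q''>-D_0$.

Among $N$ samples, the largest $aN$ sum to $N(Q(a)\pm e_N)$, simultaneously for all $a\in\{0,1/N,\dots,1\}$. Here $e_N$ is the $1$-Wasserstein distance between the empirical and true distributions. Since $\xi$ has finite mean, $\mathbb E e_N\to0$.

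**Two phases.** On $[0,1]^2$, define

$$\Psi_\mu(a,b)=Q(a)+Q(b)+\mu(a+b)-D_0ab.$$

The function $\mu\mapsto\max\Psi_\mu$ is convex, and $D_0a-Q'(a)$ is continuous and strictly increasing on $I$. We can therefore choose $a_0\in I$ such that $\max\Psi_\mu$ is differentiable at $\mu=D_0a_0-Q'(a_0)$. Every maximizer then has the same sum $a+b=s$, namely this derivative.

On the diagonal, $\Psi_\mu$ is concave and is maximized at $(a_0,a_0)$. However,

$$\Psi_\mu(a_0+x,a_0-x)-\Psi_\mu(a_0,a_0)=(Q''(a_0)+D_0)x^2+o(x^2)$$

is positive for small $x\ne0$. So no maximizer lies on the diagonal. Choose a maximizer $(a^*,b^*)$ with the largest difference $t=a^*-b^*>0$. By symmetry, $(b^*,a^*)$ is also a maximizer.

**The reduction.** Fix a small $\zeta>0$. By compactness, there is $\chi>0$ such that $\Psi_\mu\le\max\Psi_\mu-\chi$ at $\ell_1$-distance more than $\zeta$ from the maximizers. Choose $\eta>0$ with $6\eta\le\chi$ and $D_0+3\eta\le D$, and then a large constant $N$.

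Given a cubic graph $H$ on $\nu$ vertices, replace each vertex by a left and a right group of $N$ points. Join these two groups completely with penalty $D_0/N$. For each edge of $H$, join the two left groups completely, and likewise the two right groups, with penalty $\eta/N$. Degrees are $4N$ and row sums are at most $D$. Set

$$k=\nu(\lfloor Na^*\rfloor+\lfloor Nb^*\rfloor).$$

Suppose that a $k$-set takes fractions $a_i,b_i$ from the groups of vertex $i$. Its best value, divided by $N$, is

$$\sum_i\Psi_\mu(a_i,b_i)-\frac{\mu k}{N}-\eta\sum_{ij\in E(H)}(a_ia_j+b_ib_j), \tag{6}$$

up to the sum of the $2\nu$ sampling errors $e_N$.

Move each $(a_i,b_i)$ to a nearest maximizer in (6). A pair at distance more than $\zeta$ gains at least $\chi$ in $\Psi_\mu$ and loses at most $6\eta$ in the edge terms. Any other pair loses at most $3\eta\zeta$.

After this move, $a_ia_j+b_ib_j=(s^2+t_it_j)/2$ with $t_i=a_i-b_i\in[-t,t]$. By multilinearity,

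$$\sum_{ij\in E(H)}t_it_j\ge t^2\bigl(3\nu/2-2\operatorname{maxcut}(H)\bigr).$$

Equality is attained by using $(a^*,b^*)$ and $(b^*,a^*)$ on the two sides of a maximum cut. Rounding these fractions down gives a $k$-set.

For large $N$, Markov's inequality now shows that, with probability at least $0.9$,

$$\mathrm{OPT}_k/N=C\nu+\eta t^2\operatorname{maxcut}(H)\pm4\eta\zeta\nu,$$

where $C$ does not depend on $H$. Since $n=2N\nu$, an algorithm with additive error $\eta\zeta n/2$ estimates the maximum cut within $5\zeta\nu/t^2$, with probability above $0.56$. Taking a median of repetitions amplifies this probability. As $t$ does not depend on $\zeta$, a small $\zeta$ gives $\mathrm{NP}\subseteq\mathrm{BPP}$. $\square$

## F Class Budgets

*Proof of Theorem 6.2.* Let there be $d$ classes. Upper budgets reduce to polynomially many instances with exact budgets, so let $\mathbf k$ be a vector of exact budgets. Use one price per class. Lemma 4.2 and Theorem 4.3 still apply, because prices only shift utilities.

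Try all price vectors in $(\delta\mathbb Z\cap[-M-2,M+2])^d$. With high probability, all undecided components have at most $L=O(\log n)$ points. By (1), the convex function $\langle\lambda,\mathbf k\rangle+\max F_\lambda$ has a minimizer $\lambda^*$ in $[-M-1,M+1]^d$. At $\lambda^*$, the vector $\mathbf k$ is a convex combination of the class counts of maximizers of $F_{\lambda^*}$.

At a nearest grid price, these maximizers respect all decisions and can be chosen independently in each undecided component. The Shapley–Folkman lemma states that a point in the convex hull of a Minkowski sum in $\mathbb R^d$ needs convex combinations in at most $d$ summands. We thus obtain a convex combination of maximizers that has class totals $\mathbf k$ and at most $dL$ fractional coordinates.

Round these coordinates while preserving the integer total of each class. Each of the corresponding points lies in some maximizers but not in all, so by (1) its utility is within $\kappa$ of its price. The rounded set is therefore within $2dL$ of $\max F_{\lambda^*}$.

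By Lemma 4.2, an optimal feasible set violates at most $4dL/\delta$ decisions. As in Theorem 4.5(a), polynomially many random sets $R_i$ suffice for one of them to contain all violated points, and all resulting components have logarithmic size. Enumerate each component and combine the results by dynamic programming over the at most $(n+1)^d$ count vectors. $\square$

*Proof of Theorem 6.3.* Choose an integer $m\ge2$ with $D=1/m\le\kappa$, and put $\mu=D^2/3$. Fix a small $\zeta>0$, then a large even $q$, and then a large $K$.

For each vertex of a cubic graph $H$ on $\nu$ vertices, create:

- a *pool* of $mq$ points with utilities uniform on $[1+\mu,2+\mu]$;
- $K$ complete bipartite graphs with $q$ points per side and edge penalty $D/q$. Left utilities are uniform on $[1,2]$, and right utilities are uniform on $[D/2,D/2+1]$.

The pool and the left sides form one class with budget $q$. Each right point forms its own class with budget $1$. Join the pools of adjacent vertices completely with penalty $D/(3mq)$. All row sums equal $D$, and degrees and class sizes are bounded.

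Measure value relative to the total utility $B$ of all right points. If $j$ left points of one bipartite graph are selected, a right point $y$ loses $\min(u(y),jD/q)$ under its best choice. The total loss is at least $D\min(q/2,j)$. This bound is subadditive in $j$, so any $j$ left points of a class contribute at most $2j-D\min(q/2,j)$, which increases with $j$.

The best $xq$ points of a pool have total utility $q\bigl((2+\mu)x-Dx^2/2\bigr)$. The error is uniform in $x$ and has expectation $o(q)$. Up to this error, a class that takes $xq$ pool points contributes at most

$$q\Bigl(2+\mu x-\frac{Dx^2}{2}-D\min\bigl(\tfrac12,1-x\bigr)\Bigr)\le q\Bigl(2-\frac D2+\mu x\Bigr).$$

The inequality holds because $x^2/2+\min(1/2,1-x)\ge1/2$ on $[0,1]$.

The final bound is attained at $x=1$, up to the pool error. It is attained within $\zeta q$ at $x=0$ if some bipartite graph has all left utilities above $2-\zeta/2$ and all right utilities below $D/2+\zeta/2$. For large $K$, such a graph exists with probability arbitrarily close to $1$.

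Adjacent pools incur penalty $q\mu x_ix_j$. The maximum of $\sum_ix_i-\sum_{ij\in E(H)}x_ix_j$ over $[0,1]^\nu$ equals the independence number $\operatorname{ind}(H)$, by multilinearity and by deleting an endpoint of any selected edge. By Markov's inequality, with probability at least $0.9$,

$$(\mathrm{OPT}-B)/q=(2-D/2)\nu+\mu\operatorname{ind}(H)\pm2\zeta\nu.$$

The reduction knows $B$, and $n=(m+2K)q\nu$. An algorithm with additive error $\zeta n/(m+2K)$ therefore estimates $\operatorname{ind}(H)$ within $3\zeta\nu/\mu$. For small $\zeta$, repetition again gives $\mathrm{NP}\subseteq\mathrm{BPP}$. $\square$
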